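# Negative Curvature Descent with Lazy Gradients: The Optimal Trade-off between Gradients and Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yang (2017) find an $(\epsilon_1,\epsilon_2)$-second-order stationary point of a smooth non-convex function from gradients and Hessian-vector products. For $\epsilon_1=\epsilon$ and $\epsilon_2=\sqrt\epsilon$ they use $\widetilde O(\epsilon^{-7/4})$ of each. Newton-type methods need $O(\epsilon^{-3/2})$ gradients with as many products. We show that, under the same assumptions, almost all of these gradients are unnecessary. For every integer $G\ge1$, our algorithm uses at most $G$ gradients and $\widetilde O(\epsilon_1^{-7/4}+\epsilon_2^{-7/2}+\epsilon_1^{-2}G^{-1/3})$ products. Hence, at the best known order for the number of products, $\epsilon^{-3/4}$ gradients suffice when $\epsilon_2=\sqrt\epsilon$, and a single gradient suffices when $\epsilon_2\le\epsilon_1^{4/7}$. We prove that this trade-off is optimal up to logarithmic factors, even for randomized algorithms that receive full Hessians. We also obtain the optimal number of gradients for inexact Hessians. For noisy gradients and exact products, we reduce the total number of oracle calls from $\epsilon^{-5/2}$ to the optimal order $\widetilde\Theta(\epsilon^{-2})$.

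## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is non-convex and both its gradient and its Hessian are Lipschitz. The target is an $(\epsilon_1,\epsilon_2)$-second-order stationary point, defined by
$$\|\nabla f(x)\|\le\epsilon_1,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2. \tag{1}$$
Let $T_g$ be the cost of a gradient and $T_h$ that of a Hessian-vector product (HVP). The notation $\widetilde O$ hides logarithmic factors.

Liu and Yang (2017) reach (1) by letting a noisy negative curvature step compete with a gradient step. Their algorithm NCG-A takes $O(\epsilon_1^{-2}+\epsilon_2^{-3})$ iterations, each with one gradient and at most $\widetilde O(\epsilon_2^{-1/2})$ HVPs. Their accelerated algorithm NCG-B uses $\widetilde O(\epsilon_1^{-1}\epsilon_2^{-3/2}+\epsilon_2^{-7/2})$ HVPs. It uses as many gradients, plus $\widetilde O(\epsilon_2^{1/2}\epsilon_1^{-2})$ more.

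For $(\epsilon_1,\epsilon_2)=(\epsilon,\sqrt\epsilon)$, both counts of NCG-B are $\widetilde O(\epsilon^{-7/4})$. The exponent $7/4$ is now known to be optimal for first-order oracles (Zhou, 2026; Zhang et al., 2026). We therefore ask how the work can be divided between the two oracles. The HVPs can be removed altogether (Jin et al., 2018; Li and Lin, 2022). In the other direction, Newton-type methods stop at one gradient for each of their $O(\epsilon^{-3/2})$ steps (Agarwal et al., 2017; Royer et al., 2020).

This paper determines how many gradients are needed. Fix the smoothness constants and the initial gap, and allow $K$ HVPs, where $K$ exceeds $\epsilon_1^{-7/4}+\epsilon_2^{-7/2}$ by a suitable polylogarithmic factor. The least sufficient number of gradients is
$$\widetilde\Theta\Big(1+\frac{1}{\epsilon_1^{6}K^{3}}\Big). \tag{2}$$
The upper bound is Theorem 1 and the lower bound is Theorem 2.

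**Table 1.** Numbers of (gradients, HVPs), up to logarithmic factors.

| Algorithm | $\epsilon_1=\epsilon,\ \epsilon_2=\sqrt\epsilon$ | $\epsilon_1=\epsilon_2=\epsilon$ |
|---|---|---|
| NCG-A (Liu and Yang, 2017) | $(\epsilon^{-2},\ \epsilon^{-9/4})$ | $(\epsilon^{-3},\ \epsilon^{-7/2})$ |
| NCG-B; Carmon et al. (2018) | $(\epsilon^{-7/4},\ \epsilon^{-7/4})$ | $(\epsilon^{-7/2},\ \epsilon^{-7/2})$ |
| Newton-CG (Royer et al., 2020) | $(\epsilon^{-3/2},\ \epsilon^{-7/4})$ | $(\epsilon^{-3},\ \epsilon^{-7/2})$ |
| **LG-NCD (this paper)** | $(\epsilon^{-3/4},\ \epsilon^{-7/4})$ or $(1,\ \epsilon^{-2})$ | $(1,\ \epsilon^{-7/2})$ |

The improvement is in the coefficient of $T_g$. If both oracles are exact and $T_g\le T_h$, our total time has the best known order and is no smaller. The total falls when gradients are the expensive oracle, for instance when they must be averaged from noisy samples (Section 6.2).

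Sections 2 and 3 give background. Section 4 presents the algorithm, and Section 5 the lower bound. Section 6 treats inexact Hessians and stochastic gradients. Lemmas 3–7 are proved in the appendices.

## 2. More Related Work

**Few Hessians.** Cubic regularization (Nesterov and Polyak, 2006) takes $Q\asymp\epsilon^{-3/2}$ steps, which is optimal (Carmon et al., 2020). Lazy-Hessian methods reuse one Hessian over many steps (Doikov et al., 2023). With $K\lesssim Q$ full Hessians, $\widetilde O(Q^{3/2}K^{-1/2})$ gradients suffice for a first-order stationary point (Adil et al., 2025). Wu et al. (2026) prove a matching lower bound in large dimension. These results do not cover $K\gg Q$, where gradients are the scarce resource. We show that there the curve continues as $Q^4/K^3$.

**Updating gradients by HVPs.** Shen et al. (2019) estimate a gradient difference by evaluating the Hessian at a random point of a segment. The work closest to our algorithm is that of Arjevani et al. (2020). They integrate stochastic HVPs on a uniform grid along each step and occasionally refresh the gradient. With gradient noise $\sigma$ and Hessian noise $\sigma_2$, their bound for first-order stationarity is
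$$O\big(\Delta\sigma\sigma_2\epsilon^{-3}+\Delta\sqrt{L_2}\,\sigma\epsilon^{-5/2}+\Delta L_1\epsilon^{-2}\big), \tag{3}$$
in the notation of Section 3. The middle term comes from the grid.

We keep their idea of transporting the gradient and combine it with three known devices:

- stratified random quadrature (Bakhvalov, 1959; Haber, 1966);
- dyadic partial sums (Dwork et al., 2010), used for gradient estimation by Asi et al. (2021);
- random signs for negative curvature steps (Allen-Zhu, 2018).

Together these let us integrate along short chords of the trajectory instead of following it. This is why (2) does not involve $\epsilon_2$.

**Lower bounds.** Our hard function hides integrals in many small random bumps, as in Bakhvalov's lower bound for quadrature. It arranges these integration tasks in a tree. Wu et al. (2026) use a related hierarchy in logarithmic dimension, with matrix problems as the tasks.

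## 3. Preliminaries and Warm-up

Norms are Euclidean for vectors and operator norms for matrices and tensors. Arithmetic is exact, and $C$ denotes an absolute constant that may change between occurrences. Our assumption is that of Liu and Yang.

**Assumption 1.** The gradient of $f$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(x_0)-\min f\le\Delta$.

We use two published results.

**Lemma 1** (Kuczyński and Woźniakowski, 1992). *Let $H$ be symmetric with $\|H\|\le M$. From a random start, and with $O(1+\sqrt{M/\varepsilon}\log(2d/\delta))$ products, the Lanczos method returns a unit vector $v$ that satisfies $v^\top Hv\le\lambda_{\min}(H)+\varepsilon$ with probability at least $1-\delta$.*

**Lemma 2** (Pinelis, 1994). *If $X_1,\dots,X_n$ are martingale differences in $\mathbb R^d$ with $\|X_i\|\le b$, then $\Pr(\|\sum_iX_i\|>b\sqrt{n\ell})\le2e^{-\ell/2}$ for all $\ell>0$.*

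Given $x$ and $x'=x+w$, draw independent $u_k$ uniformly from $[\frac{k-1}n,\frac kn]$ and set
$$\mathrm{Transport}_n(x,x')=\frac1n\sum_{k=1}^n\nabla^2f(x+u_kw)\,w .$$
This costs $n$ HVPs.

**Proposition 1.** *With probability at least $1-2e^{-\ell/2}$,*
$$\|\mathrm{Transport}_n(x,x')-(\nabla f(x')-\nabla f(x))\|\le L_2\|w\|^2n^{-3/2}\sqrt\ell .$$

*Proof.* The mean of the estimator is $\int_0^1\nabla^2f(x+uw)w\,du=\nabla f(x')-\nabla f(x)$. Each of its $n$ independent terms lies within $L_2\|w\|^2/n^2$ of its own mean. Apply Lemma 2. ∎

Thus a gradient can be carried across $m$ steps of length $\sqrt{\epsilon_1/L_2}$, with error $O(\epsilon_1)$, using about $m^{4/3}$ HVPs. A step already costs about $\epsilon_1^{-1/4}$ HVPs, which suggests one gradient every $m\approx\epsilon_1^{-3/4}$ steps.

## 4. The Model Step and the LG-NCD Algorithm

From now on assume $\epsilon_2\le\sqrt{L_2\epsilon_1}$. Otherwise replace $\epsilon_2$ by this value, which only strengthens (1). For $\delta\in(0,1)$ define
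$$\tau=\frac{\epsilon_1}9,\qquad r=\sqrt{\frac\tau{L_2}},\qquad\gamma=\frac\tau r,\qquad\eta=\frac{\epsilon_2}{2L_2},\qquad\omega=\frac{\sqrt{L_2\epsilon_1}}{\epsilon_2},$$
$$\Delta'=\Delta+\frac{8\epsilon_1^2}{\epsilon_2}\log\frac4\delta,\qquad Q_1=\frac{\Delta'\sqrt{L_2}}{\epsilon_1^{3/2}},\qquad Q_2=\frac{\Delta'L_2^2}{\epsilon_2^3}=\omega^3Q_1,$$
$$T=\lceil211Q_2\rceil,\qquad \ell=\lceil2\log(8T^2/\delta)\rceil .$$
Then $1\le Q_1\le Q_2$, $\epsilon_2\le3\gamma$, $\eta\le3r/2$ and $\ell\ge1+\log_2T$.

The cost of transport depends on distance. We therefore need a step whose decrease is proportional to its length, even when the step is very short.

**Lemma 3 (model step).** *Let $H$ be symmetric with $\|H\|\le M$, let $\|g\|>8\tau$, and put $\kappa=3+M/\gamma$. With $O(\sqrt\kappa\log\kappa)$ products one can compute $s$ such that*
$$\|s\|\le r,\qquad g^\top s+\tfrac12s^\top Hs\le-\tau\|s\|,$$
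*and either $\|s\|=r$ or $\|g+Hs\|\le4\tau$.*

**Algorithm 1: LG-NCD$(x_0,\epsilon_1,\epsilon_2,\delta,m)$** (negative curvature descent with lazy gradients)

For $t=0,1,\dots,T-1$:

1. If $t=0$ or $\|x_t-x_a\|>mr$, make $t$ the new *anchor*: set $a=t$ and $g_t=\nabla f(x_t)$.
2. Otherwise let $2^k$ be the largest power of two dividing $t-a$, put $t'=t-2^k$, and set
$$g_t=g_{t'}+\mathrm{Transport}_n(x_{t'},x_t),\qquad n=1+\big\lfloor4\ell(\|x_t-x_{t'}\|/r)^{4/3}\big\rfloor .$$
3. Let $H=\nabla^2f(x_t)$. If $\|g_t\|>8\tau$, take the *model step* $x_{t+1}=x_t+s$ of Lemma 3.
4. If $\|g_t\|\le8\tau$, compute $v_t$ by Lemma 1 with accuracy $\epsilon_2/4$ and failure probability $\delta/(4T)$.
   - If $v_t^\top Hv_t>-\epsilon_2/2$, return $x_t$.
   - Otherwise draw a fair sign $\xi_t$ and take the *curvature step* $x_{t+1}=x_t+\xi_t\eta v_t$.

**Theorem 1.** *Under Assumption 1, let $G\ge1$ be an integer and put $m=\max\{\ell\omega,\,800Q_1/G\}$. With probability at least $1-\delta$, LG-NCD returns a point satisfying (1) after at most $G$ gradients and*
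$$O\Big(Q_2\sqrt{1+L_1/\epsilon_2}\,\log\frac{dT(1+L_1/\epsilon_2)}\delta+\ell^3Q_2+\ell^2\frac{Q_1^{4/3}}{G^{1/3}}\Big) \tag{4}$$
*HVPs. It uses no function values.*

**Remark.** Fix $\Delta,L_1,L_2$. If $\epsilon_2\ge\epsilon_1^2$, then $\Delta'=\widetilde O(1)$. If not, run the algorithm with $\sqrt{\epsilon_2}$ in place of $\epsilon_1$. So for all $\epsilon_1,\epsilon_2\in(0,1)$ the oracle time is
$$G\,T_g+\widetilde O\big(\epsilon_1^{-7/4}+\epsilon_2^{-7/2}+\epsilon_1^{-2}G^{-1/3}\big)T_h .$$
The last term is absorbed by the other two when $G=\lceil\min\{\epsilon_1^{-3/4},\,\epsilon_1^{-6}\epsilon_2^{21/2}\}\rceil$. This gives Table 1. For $\epsilon_2\le\epsilon_1^{4/7}$, the only gradient computed is $\nabla f(x_0)$.

The proof needs the effect of a single iteration. We allow an error in the Hessian for later use.

**Lemma 4.** *Suppose $\|g_t-\nabla f(x_t)\|\le\tau/4$ and $\|H-\nabla^2f(x_t)\|\le\epsilon_2/12$.*

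*(a) A model step gives $f(x_{t+1})\le f(x_t)-\tau\|s\|/3$. If $\|s\|<r$, then also $\|\nabla f(x_{t+1})\|\le5\tau$.*

*(b) At a curvature step, $\|\nabla f(x_t)\|\le\epsilon_1$ and $f(x_{t+1})\le f(x_t)+\xi_t\eta\nabla f(x_t)^\top v_t-\eta^2\epsilon_2/8$.*

*(c) If $x_t$ is returned after a successful Lanczos call, it satisfies (1).*

*Proof of Theorem 1.* Each of the following four events fails with probability at most $\delta/4$.

(E1) *Every Lanczos call succeeds.* This follows from a union bound.

(E2) *Every transport has error at most $\tau/(8\ell)$.* Apply Proposition 1 conditionally on the past, using $n^{3/2}\ge8\ell^{3/2}\|w\|^2/r^2$.

(E3) *For every $j$, the sum of any $j$ successive curvature steps has norm at most $\eta\sqrt{j\ell}$.* Listed in order and padded with zeros, the curvature steps are martingale differences. Apply Lemma 2 to the at most $T^2$ ranges of indices.

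(E4) *For all $t$,*
$$\sum_{i<t}X_i\le\frac{\eta^2\epsilon_2}{16}J_t+\frac{8\epsilon_1^2}{\epsilon_2}\log\frac4\delta .$$
Here $J_t$ counts the curvature steps before time $t$. We set $X_i=\xi_i\eta\nabla f(x_i)^\top v_i$ at curvature steps with $\|\nabla f(x_i)\|\le\epsilon_1$, and $X_i=0$ otherwise. The process $\exp(\lambda\sum_{i<t}X_i-\lambda^2\eta^2\epsilon_1^2J_t/2)$ is a nonnegative supermartingale. Its maximal inequality with $\lambda=\epsilon_2/(8\epsilon_1^2)$ gives the claim.

Assume that all four events hold.

*Correctness.* The vector $g_t$ is the anchor gradient plus one transport for each nonzero binary digit of $t-a$. Hence $\|g_t-\nabla f(x_t)\|\le\tau/8$ and Lemma 4 always applies. In particular, a returned point satisfies (1).

*Termination.* Let $P$ be the total length of the model steps and $J$ the number of curvature steps. Summing Lemma 4 and using (E4) gives $\tau P/3+\eta^2\epsilon_2J/16\le\Delta'$. Therefore
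$$P/r\le81Q_1,\qquad J\le64Q_2,\qquad \eta^2J/r^2\le144\,\omega Q_1. \tag{5}$$
At most $81Q_1$ model steps have length $r$. After a shorter one we have $\|g_{t+1}\|\le8\tau$, so the next iteration returns or takes a curvature step. The number of steps is thus at most $81Q_1+2J+1<T$, and the algorithm returns.

*Gradients.* For a time interval $I$, let $P_I$ and $J_I$ be its shares of $P$ and $J$. By (E3), the displacement over $I$ is at most
$$P_I+\eta\sqrt{\ell J_I}. \tag{6}$$
Between consecutive anchors the displacement exceeds $mr$. So either $P_I\ge mr/2$ or $\eta^2\ell J_I\ge m^2r^2/4$. By (5), for any $m>0$ the number of anchors after the first is at most
$$\frac{162Q_1}m+\frac{576\,\ell\omega Q_1}{m^2}. \tag{7}$$
For our $m$ this is at most $738Q_1/m<G$. Hence there are at most $G$ gradients.

*HVPs.* By Lemmas 1 and 3, steps 3 and 4 cost at most the first term of (4).

For step 2, fix $k$. The intervals $I=[t',t)$ of length $2^k$ that it uses are disjoint. Both $x_{t'}$ and $x_t$ lie within $mr$ of the anchor. By (6), their difference $w$ therefore satisfies $\|w\|\le\min\{2mr,P_I\}+\eta\sqrt{\ell J_I}$. Since $\eta\le3r/2$ and $J_I$ is an integer,
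$$(\|w\|/r)^{4/3}\le C\big(m^{1/3}P_I/r+\ell J_I\big).$$
Sum over $I$ and over the at most $\ell$ values of $k$. By (5), all transports together cost at most $T+C\ell^2(m^{1/3}Q_1+\ell Q_2)$. Finally, $m^{1/3}Q_1\le\ell Q_2+CQ_1^{4/3}G^{-1/3}$. ∎

## 5. A Matching Lower Bound

We now give the algorithm stronger oracles. A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *Hessian call* returns the whole matrix $\nabla^2f(x)$. Algorithms may be randomized and may query and output arbitrary points. Put $Q=\Delta\sqrt{L_2}\,\epsilon_1^{-3/2}$.

**Theorem 2.** *There is an absolute constant $C_0$ for which the following holds. Suppose*
$$Q\ge C_0,\qquad d\ge C_0\log^2Q,\qquad L_1\ge C_0\sqrt{L_2\epsilon_1}\,\log^2Q, \tag{8}$$
*and $1\le G\le Q/(C_0\log^7Q)$. Consider an algorithm with at most $G$ gradient calls and $K$ Hessian calls. If it outputs $x$ with $\|\nabla f(x)\|\le\epsilon_1$ with probability at least $1/2$ for every $f$ satisfying Assumption 1, then*
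$$K\ge\frac{Q^{4/3}}{C_0\,G^{1/3}\log^{10}Q}.$$

**Remark.** The bound matches the last term of (4), although it asks only for a small gradient. At least one gradient is always necessary, because Hessians do not distinguish translates of a quadratic. Together with Theorem 1, this proves (2).

The hard function contains $N=2^h$ tasks that must all be solved in order. Each task is to find a point whose coordinates are sums of $n$ random numbers. A Hessian call shows only one summand per coordinate. Fix integers $h,n\ge1$ and $D\ge C\log(2Nn)$, with $C$ large. The variables are $y,z_1,z_1',\dots,z_h,z_h'\in\mathbb R^D$.

**The hidden sums.** Let $b$ be a smooth probability density with compact support in $(0,1)$, and put $b_i(t)=nb(nt-i+1)$ for $1\le i\le n$. Let $\Phi_i$ vanish on $(-\infty,-3D]$ and satisfy
$$\Phi_i''(t)=b_i(t+3D)-2b_i(t-3D)+b_i(t-9D).$$
Then $\Phi_i$ is supported in $[-3D,9D+1]$ and $\Phi_i'=1$ on $[-2D,2D]$. The functions $\Phi_i''$ have disjoint supports.

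For $1\le u\le N$ put $c_u=13Du$. With independent standard Gaussians $\zeta_{uji}$, define $Z$ and $w_u\in\mathbb R^D$ by
$$Z(y)=-\frac1{\sqrt n}\sum_{u=1}^N\sum_{j=1}^D\sum_{i=1}^n\zeta_{uji}\Phi_i(y_j-c_u),\qquad (w_u)_j=c_u+\frac1{\sqrt n}\sum_{i=1}^n\zeta_{uji}.$$
Let $\mathcal E$ be the event that all $|\zeta_{uji}|\le D$ and all partial sums satisfy $|n^{-1/2}\sum_{i\le k}\zeta_{uji}|\le D/3$. A union bound gives $\Pr(\mathcal E)\ge0.99$.

**The tree.** Take a complete binary tree with leaves $1,\dots,N$ from left to right. The *key* of leaf $u$ is $w_u$. An internal node $v$ of height $l$ has children $v0,v1$ and two keys $a_v,a_v'$, drawn independently and uniformly from the unit sphere of $\mathbb R^D$. Write
$$\rho_u'=\|y-w_u\|,\qquad \rho_v=\|2^{-l}z_l-a_v\|,\qquad\rho_v'=\|2^{-l}z_l'-a_v'\|.$$
Fix three smooth functions:

- $\alpha$ is nonincreasing, equals $1$ on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$.
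- $\psi$ is nonincreasing with values in $[0,1]$, is constant near $0$, vanishes on $[3,\infty)$, and has $\psi'\le-\frac14$ on $[\frac18,2]$.
- $q$ is even and convex, equals $t^2/2$ on $[-2D,2D]$, and has $|q'|\le3D$ and $|q''|,|q'''|\le C$.

Put $A_l=8\cdot2^l$ and $B_l=3lA_l$. For a leaf $u$, and for a node $v$ of height $l\ge1$, define
$$F_u=\sum_jq(y_j-c_u)-39D^3u,$$
$$\begin{aligned}F_v={}&(1-\alpha(\rho_v))\big[F_{v0}-A_l\alpha(\rho'_{v0})\psi(\rho_v)\big]\\&+\alpha(\rho_v)\big[F_{v1}-B_{l-1}-A_l-A_l\alpha(\rho'_{v1})\psi(\rho'_v)\big]-A_l\psi(6\rho_v).\end{aligned} \tag{9}$$
Informally, finishing $v0$ pulls $2^{-l}z_l$ to $a_v$, which switches on $v1$. Finishing $v1$ pulls $2^{-l}z_l'$ to $a'_v$, which finishes $v$. The hard function is
$$f=\sum_{l=1}^h\frac{\|z_l\|^2+\|z_l'\|^2}{2^{l+1}}+F_{\rm root}+Z(y).$$

**Lemma 5.** *On $\mathcal E$, we have $|\partial_jZ|\le D$ for all $j$. Moreover, with $S=CD^4$,*
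$$f(0)-\min f\le SN,\qquad\|\nabla^2f\|\le Sn^{1/2},\qquad\|\nabla^3f\|\le Sn^{3/2}.$$

**Lemma 6.** *On $\mathcal E$, every point with $\rho'_{\rm root}>1/8$ has $\|\nabla f\|\ge1/8$.*

**Lemma 7.** *Suppose an algorithm makes at most $N/(4D)$ gradient calls and $Nn/(8D)$ Hessian calls. With probability at least $0.99$, its output has $\rho'_{\rm root}>1/2$. This remains true if Hessian calls also return $\nabla(f-Z)$.*

*Proof of Theorem 2.* Take $D=\lceil C\log Q\rceil$. Let $N$ be the power of two in $[4DG,8DG)$, and let
$$n=\Big\lfloor\Big(\frac{Q}{27S^{3/2}N}\Big)^{4/3}\Big\rfloor .$$
The restriction on $G$ gives $n\ge1$. Also $Nn\le Q^{4/3}$, so $D$ is large enough. The construction uses $(2h+1)D\le d$ coordinates. Add half the squared norm of any unused ones.

Start at $x_0=0$ and rescale:
$$\tilde f(x)=9\epsilon_1\beta f(x/\beta),\qquad\beta=3n^{3/4}\sqrt{S\epsilon_1/L_2}. \tag{10}$$
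On $\mathcal E$, Lemma 5 shows that $\nabla^2\tilde f$ is $L_2$-Lipschitz and has norm at most $3\sqrt{SL_2\epsilon_1}\le L_1$. The initial gap is at most $27S^{3/2}Nn^{3/4}\epsilon_1^{3/2}L_2^{-1/2}\le\Delta$.

Suppose $K\le Nn/(8D)$. By Lemmas 6 and 7, with probability at least $0.98$ the instance satisfies Assumption 1 and the output has gradient norm at least $9\epsilon_1/8$. Then the algorithm succeeds with probability below $1/2$ on some fixed admissible instance, a contradiction. Hence
$$K>\frac{Nn}{8D}\ge\frac{Q^{4/3}}{CS^2DN^{1/3}}\ge\frac{Q^{4/3}}{CD^{10}G^{1/3}}.\qquad∎$$

## 6. Extensions and Discussions

### 6.1 LG-NCD with an inexact Hessian

Liu and Yang also allow products with a symmetric matrix $H(x)$ such that
$$\|H(x)-\nabla^2f(x)\|\le\epsilon_3\le\epsilon_2/12. \tag{11}$$
A sub-sampled Hessian is the main example, and a product with it can be much cheaper than an exact gradient. We keep the convention $\epsilon_2\le\sqrt{L_2\epsilon_1}$.

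**Theorem 3.** *Under Assumption 1 and (11), run LG-NCD with $H(\cdot)$ in place of the Hessian and with*
$$m=\min\big\{\max\{\ell\omega,\,800Q_1/G\},\ \gamma/(32\ell\epsilon_3)\big\}.$$
*With probability at least $1-\delta$, it returns a point satisfying (1). The number of products is at most (4), and the number of gradients is at most $G+O(\ell^3\Delta'\epsilon_3/\epsilon_1^2)$.*

*Conversely, under (8), $\widetilde\Omega(\Delta\epsilon_3/\epsilon_1^2)$ gradients are necessary, however many products are allowed.*

**Remark.** For $\epsilon_1=\epsilon_2=\epsilon$ and $\epsilon_3=\epsilon/12$, the theorem gives $\widetilde O(\epsilon^{-1})$ gradients. The bound for iH-NCG-A of Liu and Yang is $O(\epsilon^{-3})$, with the same order of products. The converse is essentially the first-order lower bound of Carmon et al. (2020), and we derive it here from Section 5.

*Proof.* Using $H(\cdot)$ changes a transport by at most $\epsilon_3\|w\|\le2mr\epsilon_3\le\tau/(16\ell)$. So the error of $g_t$ is at most $\tau/8+\tau/16$. Lemma 4 still applies, and the proof of Theorem 1 again gives (5) and (7). A smaller $m$ does not increase the bound on products.

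If $m=\gamma/(32\ell\epsilon_3)$, then $\ell\omega/m\le8\ell^2$ and $Q_1/m=96\ell\Delta'\epsilon_3/\epsilon_1^2$, so (7) gives the stated count. Otherwise there are at most $G$ gradients, as before.

For the converse, take $n=1$ and use $\beta=9S\epsilon_1/\epsilon_3$ in (10). Then $\|\nabla^2\tilde f\|\le\epsilon_3$, so $H\equiv0$ satisfies (11) and carries no information. The Hessian has Lipschitz constant at most $\epsilon_3^2/(9S\epsilon_1)\le L_2$, and the gap is at most $81S^2N\epsilon_1^2/\epsilon_3$. Let $N$ be the largest power of two for which this is at most $\Delta$. If no $N\ge2$ qualifies, the claim is trivial. Otherwise Lemmas 6 and 7 force more than $N/(4D)$ gradients. ∎

### 6.2 A variant with stochastic gradients

Suppose that HVPs are exact, but a gradient call returns only a fresh unbiased estimate with variance at most $\sigma^2$, where $\sigma\ge\epsilon_1$. The noise need not be smooth in $x$, and a sample cannot be evaluated at two points.

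**Theorem 4.** *Under Assumption 1, a point satisfying (1) can be found with probability at least $1-2\delta$ using*
$$\widetilde O\Big(\frac{\Delta'\sqrt{L_2\sigma}}{\epsilon_1^2}+\frac{\sigma^2}{\epsilon_1^2}+Q_2\sqrt{1+L_1/\epsilon_2}\Big)$$
*stochastic gradients and HVPs in total.*

*Conversely, under (8) and $\sigma\ge C_0\epsilon_1\log^{3/2}Q$, every algorithm needs $\widetilde\Omega(\min\{\Delta\sqrt{L_2\sigma}\,\epsilon_1^{-2},\ Q^{4/3}\})$ calls, even with full Hessians.*

**Remark.** For fixed constants and accuracy $(\epsilon,\sqrt\epsilon)$, the total complexity is $\widetilde\Theta(\epsilon^{-2})$. The best earlier bound we know for this oracle is (3) with $\sigma_2=0$, which has order $\epsilon^{-5/2}$. We claim no improvement when the Hessian noise is of constant size.

*Proof.* At each anchor, estimate the gradient by a geometric median of means. With $O((1+\sigma^2/\tau^2)\log(T/\delta))$ samples, its error is at most $\tau/16$ with probability at least $1-\delta/T$ (Minsker, 2015). The error of $g_t$ stays below $\tau/4$, so the proof of Theorem 1 applies. Choose $G=\lceil Q_1(\epsilon_1/\sigma)^{3/2}\rceil$. Then
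$$G\sigma^2/\epsilon_1^2+Q_1^{4/3}G^{-1/3}\le\sigma^2/\epsilon_1^2+2Q_1\sqrt{\sigma/\epsilon_1}.$$

For the converse, use (10) with
$$n=\big\lfloor\min\{\sigma^2/(81\epsilon_1^2D^3),\ (Q/(54S^{3/2}))^{4/3}\}\big\rfloor,$$
and let $N\ge2$ be the largest power of two with $27S^{3/2}Nn^{3/4}\le Q$. Before rescaling, let the stochastic gradient be $\nabla(f-Z)+n\chi\nabla Z$, where $\chi$ is a fresh Bernoulli variable of mean $1/n$. It is unbiased. After rescaling, its variance is at most $81\epsilon_1^2nD^3\le\sigma^2$.

Suppose there are at most $Nn/(40D)$ calls. By Markov's inequality, with probability at least $0.9$ no more than $N/(4D)$ of them have $\chi=1$. Those can be answered by a gradient call together with a Hessian call in the sense of Lemma 7. All other calls need only the latter. By Lemmas 6 and 7, with probability at least $0.88$ the instance is admissible and the algorithm fails. Finally, $Nn/(40D)=\widetilde\Omega(Qn^{1/4})$, which is the stated bound. ∎

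## 7. Conclusions

Within the HVP budget that negative curvature methods already spend, one gradient can serve a polynomial number of steps, and sometimes the whole run. We determined the least number of gradients up to logarithmic factors, for exact and inexact Hessians. Two questions remain open. One is the exact power of the logarithms. The other is whether cheap function values help in high dimension, since Theorem 2 charges them as gradients.

## Appendix A. Proof of Lemma 3

Let $\mathcal K_j=\mathrm{span}\{g,Hg,\dots,H^{j-1}g\}$ and $k=\lceil C\sqrt\kappa\log\kappa\rceil$. Let $\Pi$ be the orthogonal projection onto $\mathcal K_k$. With $k$ products we obtain the compression $\bar H$ of $H$ to $\mathcal K_k$. Write $\varphi(s)=g^\top s+\frac12s^\top Hs$.

If $\bar H$ has an eigenvalue at most $-2\gamma$, take a corresponding eigenvector $s$ with $\|s\|=r$ and $g^\top s\le0$. Then $\varphi(s)\le-\gamma r^2=-\tau r$.

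Otherwise, for $\nu\ge3\gamma$ let $s(\nu)=-(\bar H+\nu I)^{-1}g\in\mathcal K_k$. For $s=s(\nu)$,
$$\varphi(s)=-\nu\|s\|^2-\tfrac12s^\top Hs\le-\tfrac23\nu\|s\|^2. \tag{12}$$
As $\nu\to\infty$, we have $\|s(\nu)\|\to0$ and $\nu\|s(\nu)\|\to\|g\|>3\tau$. There are two cases.

- If $\|s(3\gamma)\|\ge r$, choose $\nu\ge3\gamma$ with $\|s(\nu)\|=r$.
- If not, choose $\nu>3\gamma$ with $\nu\|s(\nu)\|=3\tau$. Then $\|s(\nu)\|<r$.

In both cases $\nu\|s\|\ge3\tau$, so (12) gives the required decrease.

In the second case we must also bound the residual $e=g+(H+\nu I)s=(I-\Pi)Hs$. The matrix $A=\bar H+\nu I$ has condition number at most $(\nu+M)/(\nu-2\gamma)\le\kappa$. Hence there is a scaled Chebyshev polynomial $p$ of degree $k-1$ with $p(0)=1$ and $\|p(A)\|\le1/\kappa$.

Since $As=-g$, the vector $s-p(A)s$ lies in $\mathcal K_{k-1}$, which $H$ maps into $\mathcal K_k$. Thus $e=(I-\Pi)Hp(A)s$ and $\|e\|\le Mr/\kappa\le\tau$. It follows that $\|g+Hs\|\le\nu\|s\|+\tau=4\tau$. ∎

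## Appendix B. Proof of Lemma 4

Recall that $\epsilon_2/12\le\gamma/4$ and $\gamma r=L_2r^2=\tau$.

(a) Taylor's theorem and Lemma 3 give
$$f(x_t+s)-f(x_t)\le-\tau\|s\|+\tfrac\tau4\|s\|+\tfrac\gamma8\|s\|^2+\tfrac{L_2}6\|s\|^3\le-\tfrac{11}{24}\tau\|s\|.$$
If $\|s\|<r$, then $\|\nabla f(x_t+s)\|\le4\tau+\tau/4+\gamma r/4+L_2r^2/2=5\tau$.

(b) We have $\|\nabla f(x_t)\|\le8\tau+\tau/4\le\epsilon_1$ and $v_t^\top\nabla^2f(x_t)v_t\le-5\epsilon_2/12$. The quadratic Taylor term and the remainder sum to at most $-\frac5{24}\eta^2\epsilon_2+\frac16L_2\eta^3=-\frac18\eta^2\epsilon_2$.

(c) The gradient is bounded as in (b). Also $\lambda_{\min}(\nabla^2f(x_t))\ge-\epsilon_2(\frac12+\frac14+\frac1{12})\ge-\epsilon_2$. ∎

## Appendix C. Proof of Lemma 5

*The term $Z$.* The intervals $[c_u-3D,c_u+9D+1]$ are disjoint. On the $u$-th one, $-\partial_jZ$ equals $p$, $p_n-2p$ or $p-p_n$. Here $p_k=n^{-1/2}\sum_{i\le k}\zeta_{uji}$, and $p$ is a convex combination of two consecutive $p_k$. Hence $|\partial_jZ|\le D$ and $|Z|\le13D^3$.

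The function $Z$ is separable, and at most one bump is active in each coordinate. Thus $\|\nabla^2Z\|\le CDn^{1/2}$ and $\|\nabla^3Z\|\le CDn^{3/2}$.

*Values.* Since $|q'|\le3D$, consecutive leaves satisfy $0\le F_u-F_{u+1}\le78D^3$. Let $v^-$ and $v^+$ be the first and last leaves below a node $v$ of height $l$. Using $B_l=2B_{l-1}+3A_l$, induction in (9) gives
$$F_{v^+}-B_l\le F_v\le F_{v^-}. \tag{13}$$
So $f$ is coercive, $f(0)\le0$, and $f\ge-39D^3N-B_h-13D^3\ge-CD^3N$, where we used $h\le D$.

By (13), the first bracket in (9) is at least $F_{(v0)^+}-B_{l-1}-A_l$. The second is at most $F_{(v1)^-}-B_{l-1}-A_l$. Both lie between $F_{v^+}-B_l$ and $F_{v^-}$. Therefore
$$0\le\text{first bracket}-\text{second bracket}\le CD^32^l. \tag{14}$$

*Derivatives.* Let $M_l$ be the supremum of the norms of the derivatives of orders $1,2,3$ of all $F_v$ of height $l$. Then $M_0\le CD^{3/2}$. Each factor $\alpha(\cdot)$ or $\psi(\cdot)$ in (9) has derivatives of these orders bounded by $C2^{-l}$.

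Apply the product rule to (9). The terms with no derivative on $\alpha(\rho_v)$ form a convex combination of derivatives of the two brackets, plus a bounded term. The other terms contain a factor of size at most $C2^{-l}$. With (14), this gives
$$M_l\le(1+C2^{-l})M_{l-1}+CD^3 .$$
Hence $M_h\le ChD^3\le CD^4$. The quadratic part of $f$ has Hessian norm at most $1$. ∎

## Appendix D. Proof of Lemma 6

Fix the point. We walk down from the root and maintain two properties of the current node $v$:

- $\rho'_v>1/8$.
- With the variables of greater height frozen, $F_{\rm root}=F_v-\mu\,\alpha(\rho_v')+\text{const}$ for some $\mu\ge0$.

Both hold at the root with $\mu=0$.

Let $v$ be internal, of height $l$. By (14), $F_v$ is nondecreasing in $\rho_v$. If $\rho_v>0$, differentiate $f$ in $z_l$ along the unit vector $e=(2^{-l}z_l-a_v)/\rho_v$. The quadratic part contributes $\langle2^{-l}z_l,e\rangle\ge\rho_v-1$. The rest contributes $2^{-l}\partial F_v/\partial\rho_v$. There are three cases.

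1. *$1/8\le\rho_v\le1/4$.* The last term of (9) contributes at least $12$, so the derivative exceeds $1$.
2. *$\rho_v>1/4$.* If $\rho'_{v0}\le1/8$, the derivative is at least $\rho_v-1+8|\psi'(\rho_v)|\ge1$. Otherwise move to $v0$. Both properties persist because $\alpha(\rho_v)=0$.
3. *$\rho_v<1/8$.* If $\rho'_{v1}\le1/8$, differentiate in $z'_l$ along the analogous direction. The term $-\mu\alpha(\rho'_v)$ contributes a nonnegative amount, so the derivative is at least $\rho'_v-1+8|\psi'(\rho'_v)|\ge1$. Otherwise move to $v1$. Both properties persist because $\alpha(\rho_v)=1$.

If the walk reaches a leaf $u$, then
$$\nabla_yf=\nabla F_u+\nabla Z+\mu'(y-w_u)\qquad\text{for some }\mu'\ge0 .$$
If $|y_j-c_u|\le2D$ for all $j$, this equals $(1+\mu')(y-w_u)$, whose norm exceeds $1/8$.

Otherwise choose $j$ with $|y_j-c_u|>2D$. Then $|q'(y_j-c_u)|\ge2D$ and $|\partial_jZ|\le D$, and $y_j-(w_u)_j$ has the sign of $y_j-c_u$. So this partial derivative has absolute value at least $D$. ∎

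## Appendix E. Proof of Lemma 7

Order the keys below a node $v$ recursively: first those of the subtree $v0$, then $a_v$, then those of the subtree $v1$, then $a'_v$. For a leaf $u$, call a point *$u$-quiet* if

- $\rho'_v>1/2$ for $v=u$ and for every ancestor $v$ of $u$, and
- $\rho_v>1/2$ for every ancestor $v$ such that $u$ lies in the subtree $v0$.

These are at most $2h+1$ conditions. They involve only $w_u$ and keys of internal nodes that come after $w_u$.

*Near a $u$-quiet point, $f-Z$ is given by a formula containing only keys before $w_u$.* To see this, go up from $u$. The function $F_u$ contains no key. If $u$ lies in the subtree $v0$, then $\alpha(\rho_v)$, $\psi(6\rho_v)$ and $\alpha(\rho'_{v0})$ vanish nearby, so $F_v=F_{v0}$. If $u$ lies in the subtree $v1$, then $\alpha(\rho'_{v1})$ vanishes nearby. Apart from $F_{v1}$, formula (9) then contains only $a_v$ and keys of the subtree $v0$, all of which precede $w_u$.

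Fix the random seed of the algorithm. We simulate its run, revealing the random variables as they are needed. Call a leaf $u$ *spoiled* once, for some $j$, more than $n/2$ of the coefficients $\zeta_{uji}$ have been revealed. At each call, and at the output, let $u$ be the leftmost unspoiled leaf. A call is answered as follows.

1. Reveal all keys before $w_u$ and all coefficients of the leaves before $u$. These leaves are already spoiled.
2. Compute the contribution of $f-Z$ from the formula for $u$-quiet points, whether or not the query is quiet.
3. Compute the contribution of $Z$ exactly. For a Hessian call, reveal at most one coefficient per coordinate. For a gradient call, reveal the $n$ coefficients of at most one leaf per coordinate.

The number of spoiled leaves never exceeds
$$D\cdot\frac N{4D}+\frac{D\cdot Nn/(8D)}{n/2}=\frac N2 .$$
So $u$ always exists, and it only moves to the right.

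In the simulation, every query and every choice of what to reveal depends only on variables already revealed. The other variables therefore keep their independent prior laws.

An unrevealed spherical key lies within $1/2$ of a given point with probability at most $e^{-D/8}$, by the standard bound on spherical caps. Since $u$ is unspoiled, the coordinates of $w_u$ are conditionally independent Gaussians with variance at least $1/2$. So $w_u$ lies within $1/2$ of a given point with probability at most $\pi^{-D/2}\le e^{-D/8}$.

Hence all queries and the output are quiet, except with probability at most $(Nn+1)(2h+1)e^{-D/8}\le0.01$. When they are all quiet, the simulated answers are the true ones, and the output has $\rho'_{\rm root}>1/2$. ∎
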